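# Minimax Proximal Learning of Individualized Treatment Regimes with Possibly Weak Categorical Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal learning uses two proxies of an unmeasured confounder to estimate an optimal individualized treatment regime. Existing guarantees match those of a randomized trial, provided that two bridge functions can be estimated well enough. We determine what is achievable without that proviso. We consider categorical proxies, bounded bridge functions, and regimes based on $p$ continuous covariates with a regular but unknown design. The observable regressions have Hölder smoothness $s$, the conditional treatment effect has smoothness $\gamma>s$, and the association between the proxies may be arbitrarily weak in $k\ge1$ directions. Let $D=4k+1$, or $D=2k+1$ if the proxies are known to be nonnegatively associated. Under a margin condition with exponent $\alpha<p/\gamma$, and for $p/s-p/\gamma<2D$, the minimax regret has exact order $\varepsilon_n^{1+\alpha}$, where

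$$\varepsilon_n=n^{-1/\{2+(1-1/D)p/s+p/(D\gamma)\}}.$$

The minimax error for the conditional effect has order $\varepsilon_n$. Both rates are polynomially slower than in a trial, and even a constant effect does not permit root-$n$ regret. The rates are attained by a determinant-weighted learner that estimates no bridge function. The lower bound identifies $D$ as the least degree of a polynomial in the observable moments that can determine the sign of the effect.

## 1 Introduction

Individualized treatment regimes (ITRs) are often learned from medical records and other observational data. Treatment in such data may have been chosen using information that was never recorded. It is therefore important to know both whether the best regime can be recovered and how many observations this takes.

Without unmeasured confounding, the second question is well understood. Regression and classification methods were developed by Qian and Murphy (2011) and Zhao et al. (2012), and root-$n$ regret for simple classes of regimes was obtained by Athey and Wager (2021). A recurring finding is that a simple treatment effect can be learned quickly even when the nuisance functions are complicated (Nie and Wager, 2021). Kennedy et al. (2024) derived the corresponding minimax rates; see also Liu and Neykov (2026) and Hou and Li (2026).

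Proximal causal inference replaces unconfoundedness with two proxies (Miao et al., 2018; Cui et al., 2024). Qi, Miao and Zhang (2024) used it to identify and learn optimal ITRs. In their regret bound, the cost of estimating the two bridge functions is negligible if the product of the estimation errors is $o(n^{-1/2})$. Shen and Cui (2023) enlarged the class of regimes, and Sverdrup and Cui (2023) proved an oracle bound for conditional effects. Kallus et al. (2021) and Bennett et al. (2022) allow weakly identified bridges that lie in classes of controlled complexity.

These results place conditions on the bridges or on their estimators. A bridge is obtained by inverting the association between the proxies *given the covariates*. That association is weak, for instance, wherever the covariates nearly determine the confounder. A bridge can then be rough even though every observable regression is smooth. Smucler et al. (2025) showed that arbitrarily weak association precludes uniform consistency when the bridges are unrestricted. Graham and Rotnitzky (2026) showed that norm bounds do not exclude weak-instrument behavior. To our knowledge, the best possible regret with bounded bridges has not been determined.

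In this paper we determine it for categorical proxies and regimes based on the covariates. There are three contributions.

First, we find the exact minimax rates for regret and for the conditional effect, under the smoothness, design and margin conditions of Section 3. In a trial the conditional effect is estimated at rate $n^{-1/(2+p/\gamma)}$, whereas the observable regressions are estimated at rate $n^{-1/(2+p/s)}$. Only the fraction $1/D$ of the gap between $p/s$ and $p/\gamma$ can be recovered under proximal confounding. Each weak direction increases $D$, and knowing the sign of the association roughly halves it.

Second, we construct a learner that attains these rates. Within small covariate cells it estimates polynomials in the observable moments, and it divides only after pooling many cells.

Third, we prove the matching lower bound by a divisibility argument for real polynomials. The least favorable distributions satisfy all the identification and boundedness assumptions of Qi, Miao and Zhang (2024).

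Several tools are borrowed. Determinant weights were used to remove inversion bias by Dereziński and Mahoney (2019). Unbiased estimation of polynomials is in the spirit of Robins et al. (2008). Moment matching by duality follows Lepski et al. (1999). The two-scale bumps and the design with gaps in our lower bound follow Kennedy et al. (2024), and the margin analysis follows Audibert and Tsybakov (2007).

Section 2 recalls the unconfounded benchmark and Section 3 states the model. Section 4 presents the learner, Section 5 the main results, and Section 6 their limitations. Proofs are in the Supplementary Material.

## 2 Optimal ITR Without Unmeasured Confounding

Let $L\in[0,1]^p$ be the covariates, $A\in\{-1,1\}$ the treatment, and $Y(a)\in[-1,1]$ the potential outcomes. A regime $d:[0,1]^p\to\{-1,1\}$ has value $V(d)=\mathbb E\,Y(d(L))$. With $\tau(l)=\mathbb E\{Y(1)-Y(-1)\mid L=l\}$, the optimal regime is $d^*=\operatorname{sign}\tau$, and

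$$V(d^*)-V(d)=\mathbb E\big[\,|\tau(L)|\,\mathbb I\{d(L)\ne d^*(L)\}\big].\tag{1}$$

Suppose that $\tau$ has Hölder smoothness $\gamma$. A randomized trial estimates it at the oracle rate $n^{-1/(2+p/\gamma)}$. Under a margin condition with exponent $\alpha$, the regret is that rate raised to the power $1+\alpha$ (Audibert and Tsybakov, 2007). In an unconfounded observational study whose nuisance functions have smoothness $s$, the oracle rate is still attainable when $s\ge(p/4)/\{1+p/(2\gamma)\}$, under conditions on the covariate density (Kennedy et al., 2024).

## 3 Optimal ITR With Unmeasured Confounding

### 3.1 Basic Assumptions

We observe $n$ independent copies of $(L,Z,W,A,Y)$. The proxies $Z$ and $W$ take values in $\{0,\dots,r\}$, and the confounder $U$ is unobserved. A distribution consists of a law for $L$ and a conditional law of the other variables for each $l\in[0,1]^p$. Fix a constant $B\ge4^p$.

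**Assumption 1 (Proximal model).**

(a) $Y=Y(A)$ and $\Pr(A=a\mid U,L)>0$. Neither $A$ nor $Z$ affects $W$, and $Z$ affects $Y$ only through $A$. For each $a$, $(Z,A)\perp(Y(a),W)\mid(U,L)$.

(b) Given $A=a$ and $L=l$, for each $a$ and almost every $l$ under the law of $L$, each proxy is complete for $U$ and for the other proxy. For example, $\mathbb E\{g(U)\mid Z,A=a,L=l\}=0$ implies $g(U)=0$ almost surely.

**Assumption 2 (Bounded bridges).** There are functions with $|h_0|,|q_0|\le B$ such that, for all $a$ and $l$,

$$\mathbb E\{Y-h_0(W,a,l)\mid Z,A=a,L=l\}=0,\qquad \mathbb E\{\mathbb I(A=a)q_0(Z,a,l)\mid W,L=l\}=1 .$$

These are Assumptions 1–10 of Qi, Miao and Zhang (2024). For finite proxies, Assumption 1(b) forces equal numbers of levels. By Miao et al. (2018), the conditional effect equals

$$\tau(l)=\mathbb E\{h_0(W,1,l)-h_0(W,-1,l)\mid L=l\}$$

for almost every $l$. We use this formula to define $\tau$ on the whole cube.

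Let $\varphi(z)=(\mathbb I(z=1),\dots,\mathbb I(z=r))^\top$ and $\pi_a(l)=\Pr(A=a\mid L=l)$. Let $\nu(l)$ collect $\pi_1(l)$ and the conditional means, given $A=a$ and $L=l$, of

$$\varphi(Z),\quad\varphi(W),\quad Y,\quad\varphi(Z)\varphi(W)^\top,\quad\varphi(Z)Y .$$

**Assumption 3 (Smoothness).** Each coordinate of $\nu$ has Hölder norm of order $s$ at most $B$. The function $\tau$ has Hölder norm of order $\gamma>s$ at most $B$.

**Assumption 4 (Design and margin).** The density of $L$ is at most $B$. For every $l$ in its support and every $u\in(0,1]$, $\Pr(\|L-l\|_\infty\le u)\ge u^p/B$. For every $u>0$, $\Pr\{0<|\tau(L)|\le u\}\le Bu^\alpha$.

The design condition is a version of the strong density assumption of Audibert and Tsybakov (2007). The margin condition is vacuous when $\alpha=0$.

The association between the proxies is described by the $r\times r$ matrices

$$\Sigma_a(l)=\operatorname{Cov}\{\varphi(Z),\varphi(W)\mid A=a,L=l\}.$$

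**Assumption 5 (At most $k$ weak directions).** For all $a$ and $l$, at least $r-k$ singular values of $\Sigma_a(l)$ are at least $\kappa>0$. Here $1\le k\le r$.

This assumption is vacuous for $k=r$. We also study the effect of adding the following one.

**Assumption 6 (Nonnegative association).** For all $a$ and $l$, $\Sigma_a(l)+\Sigma_a(l)^\top$ is positive semidefinite.

For binary proxies, it says that their conditional covariance is nonnegative. Let $\mathcal P_2$ be the model defined by Assumptions 1–5, and let $\mathcal P_1\subset\mathcal P_2$ be the model defined by Assumptions 1–6. For the model $\mathcal P_\iota$, $\iota\in\{1,2\}$, put

$$D=2\iota k+1,\qquad \varepsilon_n=n^{-1/\{2+(1-1/D)p/s+p/(D\gamma)\}}.\tag{2}$$

### 3.2 Optimal ITR via Observable Moments

Conditionally on $L=l$, define

$$t=\mathbb E(Y\mid A=1)-\mathbb E(Y\mid A=-1),\qquad v=\mathbb E\{\varphi(W)\mid A=1\}-\mathbb E\{\varphi(W)\mid A=-1\},$$

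and $x_a=\pi_{-a}\operatorname{Cov}\{\varphi(Z),Y\mid A=a\}$. The vector $\theta=(t,v,x_1,x_{-1},\Sigma_1,\Sigma_{-1})$ is a polynomial function of $\nu$ of degree three. We give it the Euclidean norm.

**Proposition 3.1.** *Under Assumption 2, $\pi_a\ge1/B$. For every $l$ there are vectors $\beta_a,\zeta_a$ of norm at most $2B^2\sqrt r$ such that*

$$x_a=\Sigma_a\beta_a,\qquad v=\Sigma_a^\top\zeta_a,\qquad \tau=t-v^\top(\beta_1+\beta_{-1}).\tag{3}$$

Thus $\tau$ is the unadjusted contrast minus a correction. In a direction where $\Sigma_a$ is small, the correction is small too, but it is not a smooth function of $\theta$.

## 4 Determinant-Weighted Proximal Learning

Write $\varepsilon=\varepsilon_n$. Partition the covariate space into *blocks* of side $H\asymp\varepsilon^{1/\gamma}$, and each block into *cells* of side $b\asymp\varepsilon^{1/s}$. We take $1/H$ to be an integer and $H/b$ a multiple of four. A block has $N=(H/b)^p$ cells, and $\delta=(nb^p)^{-1/2}$ is the noise level in a cell. Definition (2) gives

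$$\varepsilon\asymp\delta N^{-1/(2D)}.\tag{4}$$

When $0<p/s-p/\gamma<2D$, both $1/N$ and $\delta$ decrease polynomially in $n$.

### 4.1 Clearing the Denominators

Let $\lambda=C_0\varepsilon$ for a sufficiently large constant $C_0$. Define

$$\begin{aligned}
\iota=2:&\quad G(\theta)=\prod_a\det(\Sigma_a\Sigma_a^\top+\lambda^2I),& R_a&=\Sigma_a^\top(\Sigma_a\Sigma_a^\top+\lambda^2I)^{-1};\\
\iota=1:&\quad G(\theta)=\prod_a\det(\Sigma_a+\lambda I),& R_a&=(\Sigma_a+\lambda I)^{-1}.
\end{aligned}$$

In both cases let

$$F(\theta)=G(\theta)\Big(t-\sum_a v^\top R_ax_a\Big).$$

By Cramer's rule, $F$ and $G$ are polynomials of degree at most $4r+1$. With $\sigma_i$ denoting singular values in decreasing order, also define

$$\Gamma_\eta(\theta)=\prod_a\prod_{i=1}^r\{\sigma_i(\Sigma_a)+\eta\}^\iota .$$

A polynomial $P$ of degree at most $J$ has a unique *polar form* $P^\sharp(\theta_1,\dots,\theta_J)$. It is symmetric, affine in each argument, and equal to $P$ on the diagonal. If the arguments are independent with common mean $\tilde\theta$, then $\mathbb EP^\sharp=P(\tilde\theta)$.

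### 4.2 Estimation Within Cells

Let $c_1=\{2\cdot3^pB(B+2)\}^{-1}$. Call a cell *active* if it contains at least $c_1nb^p$ observations. In an active cell $j$ with center $l_j$, proceed as follows.

1. From its first observations, form $12r+6$ disjoint groups of size $n_0=\lfloor c_1nb^p/(12r+6)\rfloor$.
2. In each group, estimate $\nu(l_j)$ by least squares polynomial regression of degree $\lceil s\rceil-1$, within treatment arms where appropriate. Truncate each coordinate to $[-2,2]$, and use zero if the regression is singular.
3. Apply the polar form of the cubic map $\nu\mapsto\theta$ to disjoint triples of these estimates. This gives independent estimates $\hat\theta_0,\dots,\hat\theta_{4r+1}$.
4. Compute

$$\hat F_j=\frac{F^\sharp(\hat\theta_1,\dots,\hat\theta_{4r+1})}{\Gamma_\delta(\hat\theta_0)},\qquad \hat G_j=\frac{G^\sharp(\hat\theta_1,\dots,\hat\theta_{4r+1})}{\Gamma_\delta(\hat\theta_0)}.$$

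The denominator prevents a few cells with strong proxies from dominating the rest.

### 4.3 Pooling Across Cells

Call a block *full* if it has at least $c_1N$ active cells. The *window* of a point $l$ consists of the blocks at most $M$ steps from the block of $l$ in each coordinate. Here $M$ is a sufficiently large constant. Among polynomials $P$ of degree at most $\lceil\gamma\rceil-1$, let $\hat P$ minimize

$$\mathcal L(P)=\max_{\mathcal K}\frac{\big|\sum_{j\in\mathcal K}\{\hat F_j-P(l_j)\hat G_j\}\big|}{\big|\sum_{j\in\mathcal K}\hat G_j\big|}.\tag{5}$$

The maximum is over the full blocks in the window, and the sums are over their active cells. This is a linear program. Let $\hat\tau(l)$ be $\hat P(l)$ truncated to $[-B,B]$, or zero if (5) is undefined. The estimated regime is $\hat d=\operatorname{sign}\hat\tau$.

The learner uses $s,\gamma,k$ and $B$. It does not use $\kappa$, $\alpha$ or the design density.

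## 5 Theoretical Results

All parameters other than $n$ are fixed. We assume $\kappa\le\kappa_0$, where $\kappa_0>0$ depends only on $r$. This restriction is needed only for the lower bounds.

**Theorem 5.1.** *Let $\iota\in\{1,2\}$, and let $D$ and $\varepsilon_n$ be given by (2). Suppose that $0<p/s-p/\gamma<2D$ and $0\le\alpha<p/\gamma$. Then*

$$\inf_{\hat d}\sup_{\mathcal P_\iota}\{V(d^*)-\mathbb EV(\hat d)\}\asymp\varepsilon_n^{1+\alpha},\qquad \inf_{\hat\tau}\sup_{\mathcal P_\iota}\ \sup_{l\in\operatorname{supp}L}\mathbb E|\hat\tau(l)-\tau(l)|\asymp\varepsilon_n .$$

*The learner of Section 4 attains both rates.*

Since $D\ge3$, the theorem covers every $\gamma>s\ge p/6$. The rate $\varepsilon_n$ lies strictly between the oracle rate and the rate for estimating $\nu$. In contrast with Section 2, no value of $s$ below $\gamma$ restores the oracle rate.

The exponent has a simple origin. A bias of order $\varepsilon$ allows a ridge $\lambda\asymp\varepsilon$, and a weak cell then has mean weight $(\varepsilon/\delta)^{D-1}$. Pooling $N$ cells leaves noise of order $\delta N^{-1/2}(\delta/\varepsilon)^{D-1}$. Equating this with $\varepsilon$ gives (4).

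**Theorem 5.2.** *Let $\alpha=0$ and $p/s<2D$, and restrict $\mathcal P_\iota$ to distributions with constant $\tau$. The minimax regret and the minimax absolute error for $\tau$ both have exact order*

$$n^{-1/\{2+(1-1/D)p/s\}}.$$

*They are attained by the learner of Section 4 with $H=1$ and constant polynomials in (5).*

Here the optimal regime is known to be one of two constants, yet root-$n$ regret is impossible. Table 1 gives an example.

| Setting | Minimax regret |
|---|---|
| Randomized trial | $n^{-1/2}$ |
| Binary proxies, nonnegatively associated | $n^{-3/8}$ |
| Binary proxies | $n^{-5/14}$ |
| Proxies with three levels, $k=2$ | $n^{-9/26}$ |

*Table 1: A constant treatment effect, with $s=p$.*

These results do not contradict Theorem 5.1 of Qi, Miao and Zhang (2024), which assumes convergence rates for the estimated bridges. They show that bounded bridges and smooth observable regressions cannot by themselves deliver a root-$n$ guarantee.

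The least favorable designs in the two theorems have small gaps in their support. The next result shows that the loss of the root-$n$ rate, and its growth with $k$, do not depend on such gaps.

**Proposition 5.1.** *Let $\alpha=0$ and $s>0$. Restrict $\mathcal P_\iota$ to constant $\tau$ and uniformly distributed $L$. The minimax regret is at least a constant multiple of $n^{-1/\{2+(1-1/D')p/s\}}$, where*

$$D'=\max\{2,\ 2\iota\lfloor k/(p+1)\rfloor+1\}.$$

**Remark 1.** Smoothness of the latent mechanisms does not remove the difficulty. In the constructions for Theorems 5.1 and 5.2, the conditional probabilities of $U$ given $L$, of $(Z,A)$ given $(U,L)$, and of $(Y(a),W)$ given $(U,L)$ have bounded Hölder norms of order $s/2$ in $l$.

**Remark 2.** Regimes based on $L$ are the natural target in this model. If regimes may also use $Z$, the minimax regret over $\mathcal P_\iota$ does not tend to zero.

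## 6 Discussions

For categorical proxies with bounded bridges, we have found the exact cost of unmeasured confounding for learning a regime based on the covariates. Smoothness of the treatment effect still helps, but most of its benefit is lost. The share that remains depends on the number of weak directions and on whether the sign of the association is known.

Several questions are left open. We have not determined the exact exponent for a design density bounded away from zero, for $p/s-p/\gamma\ge2D$, or when smoothness is imposed on the latent mechanisms. Continuous proxies are not covered. The learner does not adapt to unknown $s$, $\gamma$ or $k$. Its sample splitting was chosen to simplify the analysis, and we make no claim about its performance in small samples.

## Supplementary Material

### S1 Example Illustration

For binary proxies all the quantities in $\theta$ are scalars, and

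$$\tau=t-v\,(x_1/\Sigma_1+x_{-1}/\Sigma_{-1}).$$

If both covariances are positive, the cubic polynomial $\Sigma_1\Sigma_{-1}\tau$ has the sign of $\tau$. If their signs are unknown, the quintic $\Sigma_1^2\Sigma_{-1}^2\tau$ does. These are the values of $F$ at $\lambda=0$, and their degrees are $D=3$ and $D=5$. Lemma S3 shows that no polynomial of lower degree determines the sign.

### S2 Technical Proofs

Constants may depend on the fixed parameters and on the order $m$ of a moment. We write $\|\cdot\|_m$ for the $L^m$ norm of a random quantity, and take $n$ sufficiently large.

#### S2.1 Proof of Proposition 3.1

Fix $l$. Up to additive constants, write $h_0(w,a,l)=\tilde\beta_a^\top\varphi(w)$ and $q_0(z,a,l)=\tilde\zeta_a^\top\varphi(z)$. The entries of $\tilde\beta_a$ and $\tilde\zeta_a$ are at most $2B$ in absolute value. Put $\beta_a=\pi_{-a}\tilde\beta_a$.

Taking the covariance of the first bridge equation with $\varphi(Z)$ gives $x_a=\Sigma_a\beta_a$. Also,

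$$\mathbb E\varphi(W)-\mathbb E\{\varphi(W)\mid A=a\}=-a\pi_{-a}v.$$

The mean of the first bridge equation therefore gives $\mathbb Eh_0(W,a,l)=\mathbb E(Y\mid A=a)-a\beta_a^\top v$, which yields the formula for $\tau$.

The mean of the second equation gives $\pi_a\mathbb E(q_0\mid A=a)=1$, so $\pi_a\ge1/B$. Multiplying that equation by $\varphi(W)$ and averaging gives $\pi_a\Sigma_a^\top\tilde\zeta_a=-a\pi_{-a}v$. Take $\zeta_a=-a(\pi_a/\pi_{-a})\tilde\zeta_a$. Since $v^\top\beta_a=\zeta_a^\top x_a$, the value of $\tau$ does not depend on which bridge is used. ∎

#### S2.2 Upper Bounds

**Lemma S1.** *Let $\theta=\theta(l)$ and $\tau=\tau(l)$ come from a distribution in $\mathcal P_\iota$.*

*(i) If $\eta\ge\lambda$ and $\|\theta'-\theta\|\le\eta$, then*

$$|G(\theta')|\lesssim\Gamma_\eta(\theta),\qquad|F(\theta')-\tau G(\theta')|\lesssim\eta\,\Gamma_\eta(\theta).$$

*(ii) If $\|\theta'-\theta\|\le\lambda/2$, then $G(\theta')\gtrsim\Gamma_\lambda(\theta)$.*

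*Proof.* Evaluate $G$ and $R_a$ at $\theta'$. Put $S_a=\Sigma_a'$ if $\iota=2$, and $S_a=\Sigma_a'+\lambda I$ if $\iota=1$. By continuity we may assume that $S_a$ is invertible. The singular value decomposition gives

$$\|S_aR_a\|\le1,\qquad\|R_aS_a\|\le1,\qquad\|S_aR_aS_a-S_a\|\le\lambda.$$

Also $\|S_a-\Sigma_a\|\le2\eta$. By (3), $x_a'=S_a\beta_a+u_a$ and $v'=S_a^\top\zeta_a+u_a'$, with $\|u_a\|,\|u_a'\|\lesssim\eta$. Dropping the index $a$,

$$v'^\top Rx'-v^\top\beta=\zeta^\top(SRS-\Sigma)\beta+\zeta^\top SRu+u'^\top RS\beta+u'^\top Ru .$$

Consequently

$$|F-\tau G|\lesssim|G|\Big(\eta+\eta^2\sum_a\|R_a\|\Big).$$

Weyl's inequality gives $\sigma_i(S_a)\le\sigma_i(\Sigma_a)+2\eta$, and hence $|G|\lesssim\Gamma_\eta(\theta)$. Multiplying $|G|$ by $\|R_a\|$ replaces one factor $\sigma_i(S_a)^2+\lambda^2$ by $\sigma_i(S_a)$ when $\iota=2$. It deletes one factor $\sigma_i(S_a)$ when $\iota=1$. In either case $|G|\,\|R_a\|\lesssim\Gamma_\eta(\theta)/\eta$. This proves (i).

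For $\iota=2$, part (ii) follows directly from Weyl's inequality. For $\iota=1$, the symmetric part of $S_a$ is at least $\lambda I/2$. Therefore $\det S_a>0$, and

$$\sigma_i(S_a)\ge\max\{\lambda/2,\ \sigma_i(\Sigma_a)-3\lambda/2\}\ge\{\sigma_i(\Sigma_a)+\lambda\}/6 .\qquad∎$$

Let $\mathcal E_0$ be the event that every cell of probability at least $2c_1b^p$ is active, and every active cell has probability at least $c_1b^p/2$. By Chernoff's bound, its complement has probability at most $2b^{-p}e^{-cnb^p}$, which is smaller than every power of $1/n$.

Condition on the cell memberships of all observations, and suppose that $\mathcal E_0$ holds. Different cells are then independent. Within a cell, the groups are independent and identically distributed.

**Lemma S2.** *For an active cell, let $g_j=\mathbb E\hat G_j$. Put $\varrho=(\lambda/\delta)^{D-1}$. For every $m\ge2$,*

$$g_j\gtrsim\varrho,\qquad|\mathbb E\{\hat F_j-\tau(l_j)\hat G_j\}|\lesssim\varepsilon g_j,\qquad\|\hat G_j\|_m\lesssim1,\qquad\|\hat F_j-\tau(l_j)\hat G_j\|_m\lesssim\delta .$$

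*Proof.* After rescaling the cell to the unit cube, the covariate density is at most $2B/c_1$. Each arm has conditional probability at least $1/B$. The population Gram matrices of the regressions therefore have eigenvalues bounded below. So do the empirical ones, except with probability $O(e^{-cn_0})$.

On that event, each untruncated estimate is a linear smoother that reproduces polynomials and has weights $O(1/n_0)$. Its conditional bias is $O(b^s)$, and its noise is sub-Gaussian with scale $O(\delta)$. Truncation changes its moments by an exponentially small amount.

Write $\theta=\theta(l_j)$. It follows that the $\hat\theta_i$ have a common mean $\tilde\theta$, with

$$\|\tilde\theta-\theta\|\le\lambda/2,\qquad\|\hat\theta_i-\theta\|_m\lesssim\delta,$$

once $C_0$ is large enough. By Weyl's inequality, both $\Gamma_\delta(\hat\theta_0)/\Gamma_\delta(\theta)$ and its reciprocal are at most $(1+\|\hat\theta_0-\theta\|/\delta)^{4r}$. Both thus have bounded moments of every order.

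By independence, $g_j=G(\tilde\theta)\,\mathbb E\{1/\Gamma_\delta(\hat\theta_0)\}$. Lemma S1(ii) gives

$$g_j\gtrsim\frac{\Gamma_\lambda(\theta)}{\Gamma_\delta(\theta)}\gtrsim(\lambda/\delta)^{2\iota k}=\varrho .$$

For the last step, each ratio $(\sigma_i+\lambda)/(\sigma_i+\delta)$ is at least $\lambda/\delta$. It is bounded below by a constant when $\sigma_i\ge\kappa$.

Taking $\eta=\lambda$ in Lemma S1 gives $|F(\tilde\theta)-\tau(l_j)G(\tilde\theta)|\lesssim\lambda G(\tilde\theta)$. This proves the second claim.

Finally, norms on polynomials of bounded degree are equivalent. After translating by $\theta$ and rescaling by $\delta$, this gives

$$|P^\sharp(\hat\theta_1,\dots,\hat\theta_{4r+1})|\lesssim\sup_{\|\theta'-\theta\|\le\delta}|P(\theta')|\prod_{i\ge1}\big(1+\|\hat\theta_i-\theta\|/\delta\big).$$

Apply this to $P=G$ and to $P=F-\tau(l_j)G$, and use Lemma S1(i) with $\eta=\delta$. ∎

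**Proof of the upper bounds in Theorems 5.1 and 5.2.** Fix $l$ in the support. Let $Q$ be the cube of side $(2M+1)H$ centered on the block of $l$. Write $\|P\|_Q$ for the supremum of $|P|$ on $Q$.

*Step 1: the full blocks determine a polynomial.* The window has probability at least $(MH)^p/B$. A block that is not full has probability at most $(B+2)c_1H^p$. By the choice of $c_1$, the full blocks in the window have total probability at least $(MH)^p/(2B)$. They therefore occupy at least the fraction $1/(2\cdot3^pB^2)$ of the volume of $Q$.

The sublevel sets of normalized polynomials of bounded degree have uniformly small volume. Hence there is $c_2\in(0,1]$, independent of $M$, such that $|P|\ge c_2\|P\|_Q$ somewhere on those blocks. The oscillation of $P$ on one block is at most $C\|P\|_Q/M$. For $M$ large, every nonzero $P$ therefore has a full block on which its sign is constant and $|P|\ge c_2\|P\|_Q/2$.

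*Step 2: the weights concentrate.* In a full block, $\sum_jg_j\gtrsim N\varrho$. By (4),

$$N^{-1/2}/\varrho\asymp N^{-1/(2D)},\qquad\delta N^{-1/2}/\varrho\asymp\varepsilon.\tag{6}$$

Let $\mathcal E_1$ be the event that

$$\Big|\sum_{j\in\mathcal K}P(l_j)(\hat G_j-g_j)\Big|\le\frac{c_2}4\|P\|_Q\sum_{j\in\mathcal K}g_j$$

for every $P$ and every full block $\mathcal K$ in the window. Apply the Marcinkiewicz–Zygmund inequality to a fixed basis of polynomials rescaled to $Q$. It gives $\Pr(\mathcal E_1^c)\lesssim N^{-m/(2D)}$ for every $m$.

On $\mathcal E_1$, the sum $\sum_j\hat G_j$ lies between $3/4$ and $5/4$ times $\sum_jg_j$. By Step 1,

$$\max_{\mathcal K}\frac{|\sum_{j\in\mathcal K}P(l_j)\hat G_j|}{\sum_{j\in\mathcal K}\hat G_j}\ge\frac{c_2}5\|P\|_Q .\tag{7}$$

*Step 3: estimation error.* Let $P_0$ be the Taylor polynomial of $\tau$ at $l$. On the window, $|\tau-P_0|\lesssim H^\gamma\lesssim\varepsilon$. On $\mathcal E_1$, (7) and the triangle inequality give

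$$\|\hat P-P_0\|_Q\lesssim\mathcal L(\hat P)+\mathcal L(P_0)\le2\mathcal L(P_0).$$

By Lemma S2, the independent variables $\hat F_j-P_0(l_j)\hat G_j$ have means $O(\varepsilon g_j)$ and $L^m$ norms $O(\delta)$. The same moment inequality and (6) yield

$$\|\mathcal L(P_0)\mathbb I(\mathcal E_1)\|_m\lesssim\varepsilon+\delta N^{-1/2}/\varrho\lesssim\varepsilon .$$

Outside $\mathcal E_0\cap\mathcal E_1$ the error is at most $2B$. Therefore, unconditionally, $\|\hat\tau(l)-\tau(l)\|_m\lesssim\varepsilon$ for every $m$, uniformly over the support.

*Step 4: regret.* An incorrect sign at $l$ requires $|\hat\tau(l)-\tau(l)|\ge|\tau(l)|$. By (1) and Markov's inequality, the expected regret is at most

$$\mathbb E\big[|\tau(L)|\min\{1,C\varepsilon^m/|\tau(L)|^m\}\big].$$

Choose $m>1+\alpha$, and split the values of $|\tau(L)|$ at $\varepsilon,2\varepsilon,4\varepsilon,\dots$. The margin condition bounds the resulting sum by $C\varepsilon^{1+\alpha}$.

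For constant $\tau$ there is one block. It is full, because inactive cells carry probability at most $2c_1$. Steps 2–4 apply with constant polynomials and $c_2=1$. ∎

#### S2.3 An Algebraic Lemma

In this subsection, vectors $\vartheta=(t,v,x_1,x_{-1},\Sigma_1,\Sigma_{-1})$ are formed with $k$ in place of $r$. Let $e$ be the unit vector in the $t$ direction. Let $\mathcal C$ be the set of $\vartheta$ such that both $\Sigma_a$ are invertible and

$$\|\Sigma_a^{-1}x_a\|<1,\qquad\|\Sigma_a^{-\top}v\|<1,\qquad t=v^\top(\Sigma_1^{-1}x_1+\Sigma_{-1}^{-1}x_{-1}).$$

If $\iota=1$, require also that each $\Sigma_a+\Sigma_a^\top$ be positive definite. The set $\mathcal C$ is closed under multiplication by positive numbers. By (3), the points of $\mathcal C\pm e$ have treatment effect $\pm1$.

**Lemma S3.** *There are finitely supported probability measures $\mu_+$ and $\mu_-$ on $\mathcal C$ such that*

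$$\int P(\vartheta+e)\,d\mu_+(\vartheta)=\int P(\vartheta-e)\,d\mu_-(\vartheta)$$

*for every polynomial $P$ of degree at most $2\iota k=D-1$.*

*Proof.* We use the following consequence of Gauss's lemma.

($*$) Let $f$ and $g$ be coprime real polynomials that do not involve the variable $u$. Suppose a polynomial vanishes on the graph $u=g/f$ over a nonempty open set on which $f\ne0$. Then it is divisible by $fu-g$.

Let $\Delta=\det\Sigma_1\det\Sigma_{-1}$ and

$$\Phi=\Delta t-\det\Sigma_{-1}\,v^\top\operatorname{adj}(\Sigma_1)x_1-\det\Sigma_1\,v^\top\operatorname{adj}(\Sigma_{-1})x_{-1}.$$

Each determinant is irreducible. Neither divides $\Phi-\Delta t$, since a matrix of rank $k-1$ has a nonzero adjugate. By ($*$), every polynomial that vanishes on $\mathcal C$ is divisible by $\Phi$, which has degree $2k+1$.

Suppose the lemma is false. Map $\mathcal C+e$ and $\mathcal C-e$ to their vectors of monomials of degrees $1,\dots,D-1$. The convex hulls of the two images are then disjoint. Separating them gives a polynomial $P$ of degree $\ell$, with $1\le\ell\le D-1$, such that

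$$P\ge0\text{ on }\mathcal C+e,\qquad P\le0\text{ on }\mathcal C-e.$$

Let $P_\ell$ be its leading homogeneous part. For $\vartheta\in\mathcal C$, let $\rho\to\infty$ in $P(\rho\vartheta+e)\ge0\ge P(\rho\vartheta-e)$. The terms of order $\rho^\ell$ give $P_\ell(\vartheta)=0$. The terms of order $\rho^{\ell-1}$ in the difference give $\partial_tP_\ell(\vartheta)\ge0$. Hence

$$P_\ell=T\Phi,\qquad T\ne0,\qquad T\Delta\ge0\text{ on }\mathcal C.\tag{8}$$

If $\iota=1$, this contradicts $\ell\le2k$.

Let $\iota=2$, so that $\deg T\le2k-1$. In $T$, substitute

$$v=\eta v^\circ,\qquad x_a=\Sigma_a\beta_a,\qquad t=\eta v^{\circ\top}(\beta_1+\beta_{-1}).$$

The result is a polynomial in $(\eta,v^\circ,\beta_{\pm1},\Sigma_{\pm1})$, of degree at most $2k-1$ in the matrix entries. It is not identically zero, since otherwise $\Phi$ would divide $T$. Let $T_0$ be its first nonzero coefficient in powers of $\eta$. Fix $v^\circ$ and $\beta_{\pm1}$, with $\|\beta_a\|<1$, for which $T_0$ is a nonzero polynomial in $(\Sigma_1,\Sigma_{-1})$.

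For any two invertible matrices, the substituted point belongs to $\mathcal C$ for all small $\eta>0$. Thus (8) implies $T_0\Delta\ge0$ everywhere.

The determinant of $\Sigma_1$ is affine in its first entry. It changes sign at its root whenever the corresponding cofactor is nonzero. So $T_0$ vanishes at every such root with $\det\Sigma_{-1}\ne0$. By ($*$), $\det\Sigma_1$ divides $T_0$. The same argument applies to $\det\Sigma_{-1}$. Hence $\deg T_0\ge2k$, a contradiction. ∎

#### S2.4 Lower Bounds

We first realize these moment vectors by causal models. Define $\xi(z)=(r+1)\varphi(z)$ for $z\ge1$, and $\xi(0)=-(r+1)\mathbf 1$. Under the uniform law on $\{0,\dots,r\}$, we have $\mathbb E\xi=0$ and $\mathbb E\xi\varphi^\top=I$. Put $\bar\varphi=\mathbf 1/(r+1)$, and note that $\|\varphi(z)-\bar\varphi\|\le1$.

Take a number $\tau$, vectors $v^\circ,\beta_a\in\mathbb R^r$, invertible matrices $\Sigma_a^\circ$, and a nonnegative diagonal matrix $\Lambda$. Let $U$ be uniform on the $r+1$ vertices of a regular simplex, scaled so that $\mathbb EU=0$ and $\mathbb EUU^\top=I$. Put

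$$X=\Lambda^{1/2}U,\qquad \psi_a=\{a\tau-v^{\circ\top}\Lambda(\beta_1-\beta_{-1})\}/2.$$

For $y\in\{-1,1\}$, set

$$\begin{aligned}
\Pr(Z=z,A=a\mid U)&=\frac{1+av^{\circ\top}X/2+\xi(z)^\top\Sigma_a^\circ X}{2(r+1)},\\
\Pr(Y(a)=y,W=w\mid U)&=\frac{1+\xi(w)^\top X+y(\psi_a+2\beta_a^\top X)}{2(r+1)}.
\end{aligned}\tag{9}$$

Take the two potential outcomes independent given $(W,U)$. Take $(Z,A)$ independent of $(Y(1),Y(-1),W)$ given $U$.

**Lemma S4.** *Suppose the numerators in (9) are at least $1/2$. Then Assumption 1(a) holds and the treatment effect is $\tau$. Assumption 1(b) holds if $\Lambda$ is invertible. Bridges are given by*

$$h_0(w,a)=\psi_a+2\beta_a^\top\{\varphi(w)-\bar\varphi\},\qquad q_0(z,a)=2-a\,v^{\circ\top}(\Sigma_a^\circ)^{-1}\{\varphi(z)-\bar\varphi\}.$$

*Relative to the uniform law, $(Z,W,A,Y)$ has density*

$$1+yat/2+av^\top\xi(w)/2+\xi(z)^\top\Sigma_a\xi(w)+2y\,\xi(z)^\top x_a\ \ge\ 1/4,\tag{10}$$

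*where*

$$t=\tau+v^{\circ\top}\Lambda(\beta_1+\beta_{-1}),\qquad v=\Lambda v^\circ,\qquad x_a=\Sigma_a^\circ\Lambda\beta_a,\qquad\Sigma_a=\Sigma_a^\circ\Lambda.$$

*These are the observable moments of Section 3.2.*

*Proof.* Assumption 1(a) holds by construction. Summing (9) gives

$$\mathbb E\{Y(a)\mid U\}=\psi_a+2\beta_a^\top X,\qquad\mathbb E\{\varphi(W)-\bar\varphi\mid U\}=X,$$

$$\Pr(A=a\mid U)=(1+av^{\circ\top}X/2)/2,\qquad\mathbb E[\mathbb I(A=a)\{\varphi(Z)-\bar\varphi\}\mid U]=\Sigma_a^\circ X/2 .$$

These identities give the treatment effect. They also give both bridge equations conditionally on $U$, and hence the observed ones.

If $\Lambda$ is invertible, the functions $\Pr(W=w\mid U)$ span all affine functions of $U$. So do the functions $\Pr(Z=z,A=a\mid U)$, for each $a$. On a simplex every function is affine. The corresponding square matrices are therefore invertible, which gives all four completeness conditions.

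Multiplying the numerators in (9), and using $\mathbb EX=0$ and $\mathbb EXX^\top=\Lambda$, gives (10). Its moments follow from $\mathbb E\xi=0$ and $\mathbb E\xi\varphi^\top=I$. ∎

For $\vartheta=(t,v,x_{\pm1},\Sigma_{\pm1})\in\mathcal C$ and $\rho\ge0$, we use Lemma S4 with

$$v^\circ=(v,0),\quad\beta_a=(\Sigma_a^{-1}x_a,0),\quad\Sigma_a^\circ=\operatorname{diag}(\Sigma_a,I),\quad\Lambda=\operatorname{diag}(\rho I_k,\kappa I_{r-k}).$$

Call this law $K(\rho,\vartheta,\tau)$. It is valid when $\vartheta$ is bounded, $\kappa\le\kappa_0(r)$, and $\rho$ and $|\tau|$ are small. Its bridges are bounded by $B$. It satisfies Assumption 5, and also Assumption 6 when $\iota=1$. **Its observed density is affine in $\rho\vartheta+\tau e$.**

**Proof of the lower bounds in Theorems 5.1 and 5.2.**

*Step 1: the design.* The *core* of a cube is the concentric cube of half its side. Let $L$ be uniform on the union of the cores of those cells that lie in cores of blocks. Its density is $4^p$, and each block has probability $H^p$.

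The support is the $p$-fold product of a set $S\subset[0,1]$. For $l\in S$ and $u\le1$, the set $S\cap[l-u,l+u]$ has length at least $u/16$. To see this, use the cell core containing $l$ when $u\le2b$, periodicity within the block core when $2b<u\le2H$, and periodicity across blocks otherwise. The design condition follows.

*Step 2: the hypotheses.* Fix a smooth bump with values in $[0,1]$ that equals one on the core of the unit cube and vanishes near its boundary. Denote its rescalings to cell $j$ and block $i$ by $\chi_j$ and $\bar\chi_i$.

Let $c\in(0,1)$ be a small constant. Select $M_0=\lfloor(c\varepsilon)^\alpha H^{-p}\rfloor$ blocks. Since $\alpha\gamma<p$, we have $M_0\ge1$ and $M_0H^p\asymp\varepsilon^\alpha$. Give the selected blocks signs $\omega_i\in\{-1,1\}$, and put

$$\tau(l)=c\varepsilon\sum_i\omega_i\bar\chi_i(l).$$

Independently for each cell $j$ in a selected block $i$, draw $\vartheta_j$ from the measure $\mu_{\omega_i}$ of Lemma S3. In other blocks use a fixed point of $\mathcal C$. For $l$ in cell $j$, use the conditional law

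$$K\big(c\varepsilon\chi_j(l)^2,\ \vartheta_j,\ \tau(l)\big).$$

Every realization belongs to $\mathcal P_\iota$. Indeed, the $\vartheta_j$ range over a fixed finite set, and $\varepsilon b^{-s}$ and $\varepsilon H^{-\gamma}$ are bounded. So Assumption 3 holds for small $c$. Completeness holds on the support, where $\chi_j=1$. The margin condition holds because

$$\Pr\{0<|\tau(L)|\le u\}=M_0H^p\,\mathbb I(u\ge c\varepsilon)\le u^\alpha .$$

*Step 3: the signs cannot be recovered.* Compare the two mixtures obtained by changing one sign $\omega_i$. Given all covariates, the cells are independent. In a cell of block $i$, the observed density is an affine function of $c\varepsilon(\vartheta_j+\omega_ie)$.

Fix an atom of $\mu_-$, of mass $\mu^\circ>0$, and let $f^\circ$ be the corresponding density of one observation. Every other density has the form $f^\circ(1+u)$. Here $u$ is affine in $\vartheta_j+\omega_ie$, has mean zero under $f^\circ$, and satisfies $|u|\le Cc\varepsilon$.

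Suppose the cell holds $n_j$ observations $O_1,\dots,O_{n_j}$, and let $f_\pm$ be their two mixture densities. Then

$$\frac{f_+-f_-}{(f^\circ)^{\otimes n_j}}=\sum_{I\subset\{1,\dots,n_j\}}\Big\{\int\prod_{m\in I}u(O_m)\,d\mu_+-\int\prod_{m\in I}u(O_m)\,d\mu_-\Big\}.$$

The summands are orthogonal under $(f^\circ)^{\otimes n_j}$. By Lemma S3, those with $|I|<D$ vanish. Since $f_-\ge\mu^\circ(f^\circ)^{\otimes n_j}$,

$$\mathrm{KL}(f_+,f_-)\le\chi^2(f_+,f_-)\le\frac4{\mu^\circ}\sum_{m\ge D}\binom{n_j}m(Cc\varepsilon)^{2m}.$$

The count $n_j$ is binomial, so $\mathbb E\binom{n_j}m\le(2^pnb^p)^m/m!$. By (4), $nb^p\varepsilon^2\asymp N^{-1/D}$. Summing over the cells of the block bounds the divergence between the laws of the whole sample by

$$C\,c^{2D}N(nb^p\varepsilon^2)^D\lesssim c^{2D}.\tag{11}$$

For small $c$, Pinsker's inequality bounds their total variation distance by $1/2$.

*Step 4: conclusion.* Give the signs independent uniform priors. At each support point in a selected block, any estimate of the sign is wrong with probability at least $1/4$. By (1), the Bayes regret is at least

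$$c\varepsilon M_0H^p/4\gtrsim\varepsilon^{1+\alpha}.$$

At such a point $\tau=\pm c\varepsilon$, so the absolute estimation error is also at least of order $\varepsilon$.

For Theorem 5.2, take $H=1$ and replace the block bump by the constant one. The same proof applies. ∎

#### S2.5 Proof of Proposition 5.1 and the Remarks

**Proof of Proposition 5.1.** Let $\varepsilon$ be the rate under consideration and let $b\asymp\varepsilon^{1/s}$. It suffices to construct two mixtures within the model whose constant effects have opposite signs and size of order $\varepsilon$, and whose total variation distance is at most $1/2$.

*The bound with $D'=2$.* Choose smooth functions $\chi_j$ with $\sum_j\chi_j^2=1$, supported on cubes of side $2b$ centered at the grid vertices. Their derivatives of order $m$ can be taken to be $O(b^{-m})$. For independent random signs $\epsilon_j$, put $\eta(l)=2^{-p}\sum_j\epsilon_j\chi_j(l)$. Then $|\eta|<1$ and $\mathbb E\eta(l)^2=4^{-p}$.

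Let $\mathbf u$ be the first coordinate vector and let $\omega=\pm1$. Define $\vartheta(l)\in\mathcal C$ by

$$\Sigma_a=I_k,\qquad v=\eta\mathbf u,\qquad x_a=\omega\eta\mathbf u,\qquad t=2\omega\eta^2.$$

Use the conditional law $K(c\varepsilon,\vartheta(l),-2\omega4^{-p}c\varepsilon)$. For small $c$, it belongs to the model.

The mean of the observed density is the same for both values of $\omega$; call it $f^\circ$. Write each density as $f^\circ(1+u)$. The $\chi^2$ divergence of either mixture from $(f^\circ)^{\otimes n}$ is at most $\mathbb E\exp(n\langle u,u'\rangle)-1$. Here $u'$ is an independent copy of $u$, and the inner product is that of $L^2(f^\circ)$.

This inner product is a sum of $b^{-p}$ centered cell contributions, each $O(c^2\varepsilon^2b^p)$. They split into $2^p$ families of independent variables. Hölder's inequality and Hoeffding's lemma bound the divergence by

$$\exp(Cc^4n^2\varepsilon^4b^p)-1.$$

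Since $n^2\varepsilon^4b^p\asymp1$, this is small for small $c$.

*The bound with $D'=2\iota k'+1$, where $k'=\lfloor k/(p+1)\rfloor\ge1$.* Take $p+1$ grids of mesh $b$, with grid $i$ shifted by $ib/(p+1)$ in every coordinate. Every point is at distance at least $b/\{2(p+1)\}$ from the cell boundaries of some grid. Hence there is a smooth partition of unity $\chi_0,\dots,\chi_p$ with derivatives of order $m$ bounded by $Cb^{-m}$, in which $\chi_i$ is positive inside the cells of grid $i$ and vanishes to infinite order on their boundaries.

Use Lemma S4 with block diagonal matrices, giving each grid its own $k'$ coordinates. On those of grid $i$, take $\Lambda=c\varepsilon\chi_i(l)I$, and draw $\vartheta$ independently for each cell from the $k'$-dimensional measure $\mu_{\omega_i}$. On any remaining coordinates take $\Lambda=\kappa I$, as before. Set $\tau=c\varepsilon\sum_i\omega_i\chi_i$.

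The vectors $\beta_a$ and $(\Sigma_a^\circ)^{-\top}v^\circ$ have norm at most $\sqrt{p+1}$, so the bridges are bounded by $B$. Completeness holds almost everywhere. When all signs agree, $\tau=\pm c\varepsilon$ is constant and the distribution belongs to the model.

Change the signs one grid at a time. Conditionally on the draws for the other grids, the density in each cell is affine in $\vartheta+\omega_ie$. So the calculation leading to (11) applies, with $D'$ in place of $D$ and $O(b^{-p})$ cells. The triangle inequality completes the proof. ∎

**Proof of Remark 1.** The law of $U$ does not depend on $l$. Within cell $j$, the probabilities (9) are affine in $\sqrt{c\varepsilon}\,\chi_j$, $c\varepsilon\chi_j^2$ and $\tau$. Each has bounded Hölder norm of order $s/2$, because $\varepsilon\asymp b^s$. ∎

**Proof of Remark 2.** Fix a small $\rho>0$, and let $L$ be uniform and independent of everything else. Use $K(\rho,\vartheta,0)$ with

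$$t=0,\quad v=0,\quad x_{-1}=0,\quad\Sigma_{-1}=I_k,\quad\Sigma_1=\eta I_k,\quad x_1=\pm\eta\mathbf u/2.$$

The two observed laws differ by $O(\eta)$. However, (9) gives

$$\mathbb E\{Y(1)-Y(-1)\mid Z=z\}=\pm\rho(1+\eta)\xi_1(z)/2.$$

For $z\in\{0,1\}$, these effects have opposite signs under the two laws and are bounded away from zero. Let $\eta\to0$ with $n$ fixed. ∎
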